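# On the Cost of Translating between the Chain Graph Interpretations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lauritzen-Wermuth-Frydenberg (LWF), Andersson-Madigan-Perlman (AMP) and multivariate regression (MVR) interpretations of chain graphs have been compared by counting the independence models that they represent exactly. In this article we ask how many edges must be added before a model of one interpretation can be described, without false independences, by a graph of another. We determine this cost asymptotically for every pair of interpretations, and for directed acyclic graphs (DAGs) as the target, when the model is drawn uniformly from all models of its interpretation on $n$ labelled nodes. Between AMP and MVR the cost is about $0.10n$ edges in either direction. In the other seven cases it is quadratic, and amounts to between 15% and 18% of the edges of the model. Five of the seven constants coincide. We also prove two exact results that hold for every model: an MVR graph never describes an LWF model with fewer edges than the best DAG, and an LWF graph never does so for an MVR model.

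**Keywords:** Chain graphs, LWF interpretation, AMP interpretation, MVR interpretation, independence maps, expressiveness, random graphs.

## 1. Introduction

Chain graphs (CGs) have both directed and non-directed edges. Their three main interpretations, LWF [5], AMP [2] and MVR [3], agree on DAGs, and each represents independence models that the other two do not. A modeller normally picks one of them before seeing the data, and may pick the wrong one.

Sonntag and Peña characterized when a model of one interpretation belongs to another [17]. They later estimated how often this happens by sampling models approximately uniformly for up to 20 nodes [18]. They found that LWF shares almost none of its models with the other interpretations, while about a quarter of the AMP models on 20 nodes are MVR models.

Such counts do not say how serious a wrong choice is. A model outside the chosen family can always be described by a graph of that family with more edges, and it matters whether one more edge is needed or a thousand. Minimal descriptions relative to a *fixed* ordered partition of the nodes are well understood [10, 11]. Minimizing over all orderings is the principle behind sparsest permutation learning of DAGs [12]. To our knowledge, this minimum has not been used to compare the CG interpretations.

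In this article we compute it for almost all models, under the uniform distribution used in [18]. AMP and MVR turn out to be a linear number of edges apart, while both are a quadratic number of edges away from LWF. Moreover, a CG of the wrong interpretation often does no better than a DAG.

We build on several earlier ideas. Triangulating a component together with its parents is standard for LWF CGs [1, 6]. CGs were counted exactly and asymptotically by Steinsky [19, 20], in the tradition of Robinson [14]. Our layer decomposition adapts the tower decomposition that Schmid and Sly use for random DAGs [16]. The main new step is a lower bound that holds for all competing graphs at once, however they order the nodes.

Section 2 defines the cost. Section 3 states the results that concern a given model, and Section 4 those that concern almost all models. Section 5 concludes. The notation, the proofs and an example are in the Appendix.

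## 2. The Cost of a Translation

We call directed edges *arrows* and non-directed edges *lines*, so that one graph can be read under all three interpretations. Throughout, $I\in\{\mathrm{LWF},\mathrm{AMP},\mathrm{MVR}\}$ is the source, and the target $J$ is one of these or DAG. The set of separations of $G$ under $I$ is denoted $M_I(G)$, and such a set is an *$I$-model*.

A *$J$-map* of a model $M=M_I(G)$ is a graph $H$ of family $J$ with $M_J(H)\subseteq M$. Two nodes are adjacent iff no set separates them. Hence $M$ determines the skeleton of $G$, and every map contains this skeleton.

**Definition 1.** The *cost* $d_J(M)$ is the minimum of $|E(H)|-|E(G)|$ over all $J$-maps $H$ of $M$.

For Gaussian variables this is the number of additional parameters. To compute it, we need to know whose parents a node inherits when part of its component is conditioned on.

**Definition 2.** Let $K$ be a connected undirected graph, $x$ a node and $Z$ a set of other nodes. The *reach* $R_I(x,Z)$ consists of $x$ and the last nodes of all paths $x-x_1-\dots-x_k$, $k\ge1$, such that:

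- LWF: none of $x_1,\dots,x_k$ is in $Z$.
- MVR: all of $x_1,\dots,x_k$ are in $Z$.
- AMP: $x_k$ is in $Z$ and none of $x_1,\dots,x_{k-1}$ is.

A *chain* $\pi=(B_1,B_2,\dots)$ is an ordered partition of the nodes into blocks. We write $B_{<i}$ and $B_{\le i}$ for the corresponding unions. For $x\in B_i$, let $Z_J(x,\pi)=B_{\le i}\setminus\{x\}$ if $J=\mathrm{LWF}$, and $Z_J(x,\pi)=B_{<i}$ otherwise. When $J=\mathrm{DAG}$ we only allow chains of single nodes, i.e. orderings.

**Definition 3.** The *loss* of $K$ is
$$\ell_{I,J}(K)=\min_\pi\sum_{x\in K}\left(\tfrac12-2^{-|R_I(x,Z_J(x,\pi))|}\right).$$
We let $\mathrm{mis}(K)$ denote the number of non-adjacent pairs of nodes in $K$.

## 3. Sparsest Maps of a Given Model

It is known that a model that is both LWF and MVR is a DAG model [17]. The first theorem shows that these two interpretations are of no help to each other for approximate description either.

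**Theorem 1.** *Let $\{I,J\}=\{\mathrm{LWF},\mathrm{MVR}\}$. For every $I$-model $M$ and every $J$-map $H$ of $M$, there is a DAG-map of $M$ whose skeleton is contained in that of $H$. Hence $d_J(M)=d_{\mathrm{DAG}}(M)$.*

A *numbering* of a CG identifies its nodes with $1,\dots,n$ so that components are intervals and arrows point from smaller to larger numbers. A numbered CG is *$w$-rich* if, for every set $T$ of at most three nodes, every interval of $w$ nodes contains a node that is joined by an arrow to each node of $T$. For a component $C$ and a chain $\pi$ of $C$, let
$$F_{I,J}(C,\pi)=\sum_{x\in C}\big|\,pa(R_I(x,Z_J(x,\pi)))\setminus pa(x)\,\big|.$$
The next theorem says that, in a rich graph, little is gained by moving nodes out of their components.

**Theorem 2.** *Let $G$ be a $w$-rich CG on $n$ nodes and let $F=\sum_C\min_\pi F_{I,J}(C,\pi)$. Then $d_J(M_I(G))\ge F-24wn$. If $J\in\{\mathrm{DAG},\mathrm{LWF}\}$, then also $d_J(M_I(G))\le F+wn$.*

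Between AMP and MVR a finer estimate is needed. Let $\mathrm{priv}(C)$ be the minimum of $|pa(x)\setminus pa(y)|$ over all ordered pairs $x,y\in C$ joined by a line, and let it be $\infty$ if $|C|=1$.

**Theorem 3.** *Let $\{I,J\}=\{\mathrm{AMP},\mathrm{MVR}\}$. For every CG $G$,*
$$\sum_C\min\{\mathrm{mis}(C),\mathrm{priv}(C)\}\le d_J(M_I(G))\le\sum_C\mathrm{mis}(C).$$

## 4. Results

### 4.1. The Cost for Almost All Models

Let $p_k$ be the probability that a uniformly random tournament on $k$ nodes is strongly connected. Thus $p_1,\dots,p_5=1,0,\frac14,\frac38,\frac{17}{32}$. Let
$$\Phi(z)=1-\sum_{k\ge1}p_k\frac{z^k}{k!},$$
and let $\rho\approx0.94773$ be its positive zero. For a function $\varphi$ of connected graphs, define
$$\mu(\varphi)=\sum_{k\ge1}\lambda_k\sum_K\varphi(K),\qquad 
\lambda_k=\frac{\rho^{k-1}\,\Phi(\rho/2^k)}{k!\,2^{\binom k2}\,|\Phi'(\rho)|}>0,$$
where the inner sum is over the connected graphs on $\{1,\dots,k\}$. We will see that $\mu(\varphi)$ is the total of $\varphi$ over the components of a random CG, per node. The four constants that we need are
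$$\alpha=\mu(\ell_{\mathrm{MVR},\mathrm{DAG}}),\quad\beta=\mu(\ell_{\mathrm{AMP},\mathrm{DAG}}),\quad\gamma=\mu(\ell_{\mathrm{AMP},\mathrm{LWF}}),\quad\delta=\mu(\mathrm{mis}).$$

Table 1: The cost $d_J(M)$ for almost all models $M$.

| Model | to DAG | to LWF | to AMP | to MVR |
|---|---|---|---|---|
| LWF | $\alpha n^2/2$ | $0$ | $\alpha n^2/2$ | $\alpha n^2/2$ |
| AMP | $\beta n^2/2$ | $\gamma n^2/2$ | $0$ | $\delta n$ |
| MVR | $\alpha n^2/2$ | $\alpha n^2/2$ | $\delta n$ | $0$ |

**Theorem 4.** *For each interpretation $I$, all but a fraction $\exp(-\Omega(\log^3n))$ of the $I$-models on $n$ labelled nodes have $n^2/4+O(n^{3/2}\log^2n)$ edges and the costs in Table 1. The error is $O(n^{3/2}\log^2n)$ in the quadratic entries and $O(n^{1/2}\log^5n)$ in the linear ones. The same holds if CGs are counted instead of models.*

### 4.2. Comparison of the Constants

**Theorem 5.** $0.076<\alpha<0.082$, $\;0.086<\gamma<\beta<0.090$ *and* $\;0.100<\delta<0.102$.

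Thus a typical LWF or MVR model grows by 15–17% when it is written as a DAG, and a typical AMP model by 17–18%. Among the quadratic entries, the only case where another interpretation improves on DAGs at leading order is that of LWF maps of AMP models. Components with at most four nodes contribute nothing to this improvement.

### 4.3. The Intersection of the AMP and MVR Interpretations

A model that belongs to the target family has cost zero. Since $\delta>0$, we obtain the following.

**Corollary 1.** *The fraction of AMP models that are MVR models tends to zero as $n\to\infty$, and so does the fraction of MVR models that are AMP models.*

The large intersection observed in [18] therefore does not persist. What persists is that the two interpretations are close: translating a typical model between them takes about one edge per ten nodes.

## 5. Conclusion

In this article we have compared the CG interpretations by the number of edges that a wrong choice of interpretation costs. For almost all models, confusing AMP with MVR adds a vanishing fraction of the edges, while any other wrong choice adds about a sixth. In three of the four cases that involve LWF, the wrong interpretation is asymptotically no better than a DAG, and in two of them this holds exactly for every model.

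Theorem 4 is asymptotic, and uniformly random models are dense. Theorems 1 and 3 apply to all graphs, but we have not determined the typical cost for sparse models.

## Appendix A

### Notation

A CG is a graph of arrows and lines with no semi-directed cycle. Its *components* are the connected components formed by its lines, and we also regard them as undirected graphs. For a set $X$ within a component, $pa(X)$ is the set of nodes with an arrow into $X$. A *route* may repeat nodes, while a *path* may not.

An inner node of a route is an *MVR-collider* if neither of its two edges on the route is an arrow pointing away from it. It is an *AMP-collider* if, in addition, at least one of the two edges is an arrow. Under these two interpretations, a route is *$S$-open* if its colliders are in $S$ and its other nodes are outside $S$.

A *section* of a route is a maximal stretch of lines, possibly a single node. It is a *collider section* if it has arrows pointing into it at both ends. Under LWF, a route is $S$-open if every collider section meets $S$ and no other section does.

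For disjoint sets $X,Y,S$, we say that $S$ *separates* $X$ and $Y$ if no $S$-open route joins them. We use the following standard facts.

**(A)** *Pairwise Markov properties* [2, 3, 5]. Let $B_1,B_2,\dots$ be the components of $H$ in a topological order, and let $x\in B_i$ and $y\in B_{\le i}$ be non-adjacent. Then $S\setminus\{x,y\}$ separates them under $J$. Here $S=B_{\le i}$ if $J=\mathrm{LWF}$, or if $J=\mathrm{AMP}$ and $y\in B_i$. Otherwise $S=B_{<i}$.

**(B)** Every CG model $M$ is a graphoid (see [21] for LWF; AMP and MVR models have faithful regular Gaussian distributions [8, 13]). Given a chain of all the nodes, join $x\in B_i$ and $y\in B_{\le i}$ iff $B_{\le i}\setminus\{x,y\}$ does not separate them in $M$. Use a line if $y\in B_i$, and $y\to x$ otherwise. The result is an LWF-map of $M$ [7, Theorem 3.34]. If the chain is an ordering, it is a DAG-map.

**(C)** *Moralization* [5, 21]. Under LWF, $S$ separates $x$ and $y$ iff it does so in the following undirected graph. Take the smallest union of components that contains $S\cup\{x,y\}$ and is closed under parents, join any two parents of the same component, and drop all directions.

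### Proofs for Theorems in Section 3

**Lemma 6.** *Let $C$ be a component of a numbered CG, $A$ the set of nodes before $C$, $x\in C$ and $Z\subseteq C\setminus\{x\}$.*

1. *If $y\in pa(R_I(x,Z))$, then no set $S$ with $S\cap C=Z$ separates $x$ and $y$.*
2. *Suppose that $y\in A\cup Z$ and that $S=(A\cup Z)\setminus\{y\}$ does not separate $x$ and $y$. Then there is a path $x=x_0-\dots-x_k$ in $C\setminus\{y\}$, $k\geq 0$, with $x_k\leftarrow y$ or $x_k-y$. The nodes $x_1,\dots,x_k$ are all outside $Z$ under LWF, and all in $Z$ under MVR. Under every interpretation, $y\in A$ implies $y\in pa(R_I(x,Z))$.*

*Proof.* (1) Take the path in Definition 2 from $x$ to a child of $y$, and add the arrow from $y$. This route is $S$-open.

(2) Take an $S$-open route from $x$ to $y$. Suppose that the highest-numbered component it visits comes after $C$. A maximal stretch in that component has arrows pointing into it at both ends. It is a collider section, and its first node is an AMP- and MVR-collider. It contains no node of $S$, which is a contradiction. So the route stays in $A\cup C$.

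Let $x_0-\dots-x_k$ be its initial section. If the route continues, it does so by $x_k\leftarrow p$ with $p\in A$. This occurrence of $p$ is not a collider and is not in a collider section. Hence $p\notin S$, which forces $p=y$.

Suppose that $y\in A$. Then the route does continue, and openness says exactly that $x_1,\dots,x_k$ satisfy the condition in Definition 2. Suppose instead that $y\in Z$. Then the whole route consists of lines, and we cut it just before its first visit to $y$. Its nodes after $x$ are outside $Z$ under LWF and in $Z$ under MVR. In both cases, shortening the route to a path preserves these properties. □

**Proof of Theorem 1.** Let $M=M_I(G)$. Let $B_1,B_2,\dots$ be the components of $H$ in a topological order, and let $\sigma$ be an ordering of the nodes that refines this chain. We list the components of $G$ in a topological order, choose an ordering within each, and let $D$ be the DAG-map given by (B). Lemma 6(2) then applies to every arrow $y\to x$ of $D$, with $Z$ the set of predecessors of $x$ in its component.

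*Case $I=\mathrm{MVR}$.* Order each component by $\sigma$. An arrow $y\to x$ of $D$ gives a path from $x$ to $y$ in $G$ whose inner nodes are MVR-colliders and precede $x$ in $\sigma$. If $x$ and $y$ were non-adjacent in $H$, the separator in (A) would contain all these inner nodes. The path would then be open, which is a contradiction.

*Case $I=\mathrm{LWF}$.* For a component $C$, let $U$ be the undirected graph on $C\cup pa(C)$ obtained from the skeleton of $G$ by making $pa(C)$ complete. Let $T$ join two nodes iff $U$ has a path between them whose inner nodes come after both in $\sigma$. This is the elimination graph of $U$ for the reverse of $\sigma$, so it is chordal and contains $U$ [15].

We claim that every edge $uv$ of $T$ with an end in $C$ is an edge of $H$. Otherwise, by (A), $B_{<i}\setminus\{u,v\}$ separates $u$ and $v$, where $B_i$ contains the later of them. The path that defines $uv$ avoids this set. The graph in (C) contains $U$, and therefore contains this path. This is a contradiction.

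A chordal graph that is not complete has two non-adjacent simplicial nodes. Hence $T$ can be reduced to the clique $pa(C)$ by deleting simplicial nodes one at a time. Reversing this process gives an ordering $\tau$ that starts with $pa(C)$ and in which the earlier neighbours of each node form a clique. If all inner nodes of a path in $T$ come after both ends in $\tau$, then the ends are adjacent in $T$, because we can repeatedly bypass the latest inner node.

Now order $C$ by $\tau$. For an arrow $y\to x$ of $D$ with $x\in C$, Lemma 6(2) gives such a path. Thus $xy$ is an edge of $T$, and hence of $H$.

In both cases the skeleton of $D$ lies in that of $H$. Since DAGs belong to family $J$, the two costs are equal. □

**Lemma 7.** *In a $w$-rich CG, under any interpretation, if $y<x$ are separated by $S$, then $|x-\max S|\le w$, where $\max\emptyset=0$.*

*Proof.* Let $s=\max S$. If $s>x+w$, some $z\in\{x+1,\dots,x+w\}$ has $y\to z\leftarrow x$ and $z\to s$. If $z\in S$, then $y\to z\leftarrow x$ is open. Otherwise $y\to z\to s\leftarrow z\leftarrow x$ is open.

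If $s<x-w$, some $z\in\{s+1,\dots,s+w\}$ is joined by arrows to $x$ and $y$. Then $z\to x$ and $z\notin S$, so the route $y,z,x$ is open. □

**Proof of Theorem 2.** Let $H$ be a $J$-map with components $B_1,B_2,\dots$ in a topological order. This chain induces a chain $\pi_C$ on each component $C$ of $G$. Consider the pairs $(y,x)$ with $x\in C$ and
$$y\in pa(R_I(x,Z_J(x,\pi_C)))\setminus pa(x).$$
They are distinct non-adjacent pairs of $G$ with $y<x$, and there are at least $F$ of them. We bound how many are also non-adjacent in $H$. Let $(y,x)$ be one of these, with $x\in B_i$ and $y\in B_j$.

- If $j<i$, the separator in (A) meets $C$ in exactly $Z_J(x,\pi_C)$. This contradicts Lemma 6(1).
- If $j=i$, the separator is $S\setminus\{x,y\}$ for a set $S$ determined by $i$. Its maximum is $0$ or one of the three largest elements of $S$. By Lemma 7 there are at most $4(2w+1)$ choices for $x$, and there are at most $|B_i|$ for $y$. Summing over $i$ gives at most $4(2w+1)n$ pairs.
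- If $j>i$, the separator is $S\setminus\{x,y\}$ for a set $S$ determined by $y$. Again there are at most $4(2w+1)$ choices for $x$, and so at most $4(2w+1)n$ pairs.

All but $8(2w+1)n\le24wn$ of the pairs are therefore edges of $H$, which proves the lower bound.

For the upper bound, concatenate optimal chains of the components in the order of the numbering, and apply (B). By Lemma 6(2), at most $F$ new edges join different components. Richness implies that every component has fewer than $w$ nodes, so at most $wn$ edges lie within components. □

**Proof of Theorem 3.** *Upper bound.* Let $G^+$ be $G$ with every component made complete. We turn a route that is $S$-open in $G$ under $I$ into one that is $S$-open in $G^+$ under $J$.

Consider a section with at least one line, and with ends $u$ and $v$. Under both interpretations, an end is a collider iff the route has an arrow pointing into the section there. If $u\ne v$, replace the section by the line $u-v$. If $u=v$, openness implies that both ends are colliders or neither is, and we contract the section to the node $u$, which keeps that status. The resulting route has no two consecutive lines, so its AMP- and MVR-colliders coincide and it is open. Thus $G^+$ is a $J$-map.

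*Lower bound.* Let $H$ be a $J$-map. Fix a numbering of $G$, and charge each new edge to the component of its larger end. Suppose that fewer than $\mathrm{priv}(C)$ edges are charged to $C$. We show that $C$ is complete in $H$, so that at least $\mathrm{mis}(C)$ edges are charged to it.

Let $x-y$ be a line in $C$. Some $a\in pa(x)\setminus pa(y)$ is non-adjacent to $y$ in $H$. So some set $S$ separates $a$ and $y$ in $H$, and hence in $G$. Since $x$ is a collider on $a\to x-y$ in $G$, we have $x\notin S$. The route $a,x,y$ is not open in $H$, so $x$ is a collider on it there too. Thus $x\to y$ is not in $H$, and by symmetry neither is $y\to x$. It follows that $C$ lies within one component of $H$.

Suppose that $u,v\in C$ are non-adjacent in $H$. If $J=\mathrm{MVR}$, their separator in (A) is disjoint from $C$. If $J=\mathrm{AMP}$, it contains $C\setminus\{u,v\}$. In either case a path of lines from $u$ to $v$ in $G$ is open under $I$, which is a contradiction. □

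### Proofs for Theorems in Section 4

Let $g_n$ be the number of CGs on $n$ labelled nodes, and let $q_n=g_n/(n!\,2^{\binom n2})$. Call a real function $\varphi$ of connected graphs *admissible* if it is invariant under isomorphism and $|\varphi(K)|\le|K|$. Write $\varphi(G)=\sum_C\varphi(C)$. Put $L=\lceil\ln^3n\rceil$ and $\Delta=\sqrt{nL}$.

The first claim of the next lemma is due to Steinsky [20]. The second uses the standard perturbation of a simple pole [4, Chapter IX].

**Lemma 8.** *We have $q_N=\Theta(\rho^{-N})$. Moreover, there is a constant $c$ such that, for all admissible $\varphi$ and all $N\le n$, a uniformly random CG $G$ on $N$ nodes satisfies*
$$\Pr\big(|\varphi(G)-\mu(\varphi)N|>c\Delta\big)=O(e^{-L}).$$

*Proof.* Let $g_N(\theta)=\sum_Ge^{\theta\varphi(G)}$ and $q_N(\theta)=g_N(\theta)/(N!\,2^{\binom N2})$. Let
$$h_k(\theta)=\sum_U\prod_{K}\big(-e^{\theta\varphi(K)}\big),$$
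where $U$ runs over the undirected graphs on $k$ nodes and $K$ over the components of $U$. Every non-empty CG has a component without parents. Inclusion-exclusion over sets of such components gives, for $N\ge1$,
$$\sum_k\binom Nk2^{k(N-k)}h_k(\theta)\,g_{N-k}(\theta)=0.$$
Equivalently,
$$\sum_Nq_N(\theta)z^N=\frac1{\Phi_\theta(z)},\qquad\text{where }\Phi_\theta(z)=\sum_k\frac{h_k(\theta)z^k}{k!\,2^{\binom k2}}.$$
The function $\Phi_\theta(z)$ is entire in both variables. It satisfies $|\Phi_\theta(z)|\le\exp(e|z|)$ for $|\theta|\le1$, whatever $\varphi$ is.

By the exponential formula, $\sum_k h_k(0)z^k/k!$ is the formal reciprocal of $\sum_k2^{\binom k2}z^k/k!$. The latter series also counts tournaments, and a tournament is uniquely a sequence of strongly connected ones [9]. Hence $h_k(0)=-p_k2^{\binom k2}$ for $k\ge1$, that is, $\Phi_0=\Phi$. Since $p_k\ge0$ and $p_1>0$, the zero $\rho$ is simple and is the only zero in $|z|\le\rho$. Choose $r>\rho$ so that it is still the only zero in $|z|\le r$.

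Cauchy's estimates give $\Phi_\theta-\Phi=O(|\theta|)$ on compact sets, uniformly in $\varphi$. By Rouché's theorem, for all $\theta$ in a fixed complex neighbourhood of $0$, the function $\Phi_\theta$ has exactly one zero $\rho_\theta$ in $|z|\le r$. This zero is analytic in $\theta$ and equals $\rho+O(|\theta|)$. The residue theorem gives, uniformly in $\theta$ and $\varphi$,
$$q_N(\theta)=-\frac{\rho_\theta^{-N-1}}{\Phi_\theta'(\rho_\theta)}+O(r^{-N}).$$
Taking $\theta=0$ proves the first claim, as every $q_N$ is positive.

Differentiating $h_k$ marks one component. Using $\binom{k+j}2=\binom k2+\binom j2+kj$, we get
$$\partial_\theta\Phi_\theta(z)\big|_{\theta=0}=-\sum_k\frac{z^k\,\Phi(z/2^k)}{k!\,2^{\binom k2}}\sum_{K}\varphi(K),$$
where $K$ runs over the connected graphs on $\{1,\dots,k\}$. Implicit differentiation yields $\ln(\rho/\rho_\theta)=\mu(\varphi)\theta+O(\theta^2)$, again uniformly. Thus, for an absolute constant $c'$ and small real $\theta$,
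$$\mathbb E\,e^{\theta(\varphi(G)-\mu(\varphi)N)}=O\big(e^{c'N\theta^2}\big).$$
Markov's inequality with $\theta=\pm\sqrt{L/n}$ proves the second claim with $c=c'+1$. □

For a component $C$ of a numbered CG, let $t(C)$ be the number of nodes before $C$. For $R\subseteq C$, let $\nu(R)$ be the number of these nodes that have no child in $R$.

**Lemma 9.** *Fix a bounded number of admissible functions, which may depend on $n$. With probability $1-e^{-\Omega(L)}$, a uniformly random CG on $n$ nodes has a numbering such that:*

1. *it is $10L$-rich and all components have at most $L$ nodes;*
2. *$\nu(R)=2^{-|R|}t(C)+O(\Delta)$ for every component $C$ and non-empty $R\subseteq C$;*
3. *$\sum_{C\subseteq A}\varphi(C)=\mu(\varphi)|A|+O(\Delta)$ for each of the given functions $\varphi$ and every initial segment $A$ that is a union of components.*

*Proof.* Let the first *layer* be the union of the components without parents. Delete it and repeat to obtain the other layers. Number the nodes layer by layer and component by component, breaking ties by a fixed rule on the labels.

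The probability that some layer has $s$ nodes, with $i$ nodes before it and $j=n-i-s$ after it, is at most
$$\frac{n!}{i!\,s!\,j!}\cdot\frac{g_i\,2^{\binom s2}\,g_j\,2^{is+ij+sj}}{g_n}=\frac{q_iq_j}{s!\,q_n}=O(1/s!).$$
Summing over $i$ and $s>L$ shows that all layers have at most $L$ nodes, except with probability $e^{-\Omega(L)}$.

Condition on such layers, on the lines, and on the arrows between consecutive layers. This fixes the numbering. The remaining possible arrows go from a layer to one at least two steps later, and adding or removing them does not change the layers. They are therefore present independently with probability $1/2$.

Given at most three nodes, any interval of $10L$ nodes contains at least $L$ nodes that are two or more layers away from all of them. Each of these is joined to all the given nodes with probability at least $1/8$, independently. So richness fails with probability $O(n^4(7/8)^L)$, which proves (1).

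All but at most $2L$ of the nodes before $C$ are two or more layers away from it. Their contribution to $\nu(R)$ is binomial with success probability $2^{-|R|}$. By Hoeffding's inequality, it deviates from its mean by more than $\Delta$ with probability at most $2e^{-2L}$. There are at most $n2^L$ sets $R$, which proves (2).

For (3), let $\mathcal B_N$ be the set of CGs on $N$ nodes with $|\varphi(G)-\mu(\varphi)N|>c\Delta$. All edges between an initial union of components and the other nodes point away from that union. So the probability that such a union has $N$ nodes and induces a graph in $\mathcal B_N$ is at most
$$\binom nN\frac{|\mathcal B_N|\,g_{n-N}\,2^{N(n-N)}}{g_n}=\frac{|\mathcal B_N|}{g_N}\cdot\frac{q_Nq_{n-N}}{q_n}=O(e^{-L}).$$
Summing over $N$ completes the proof. □

The next lemma lets us pass from graphs to models.

**Lemma 10.** *For each interpretation there are at least $g_n\exp(-O(\log^2n))$ models on $n$ labelled nodes.*

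*Proof.* Let $k=\lceil8\ln n\rceil$. Fix $k$ nodes that will have no parents and no lines, and put any CG on the other $n-k$ nodes. Give each of the latter nodes $v$ a set $P_v$ of parents among the $k$ fixed nodes, subject to $P_u\not\subseteq P_v$ for all $u\neq v$. Uniformly random sets violate this condition with probability at most $n^2(3/4)^k\le1/2$ for large $n$. We thus obtain at least $\frac12g_{n-k}2^{k(n-k)}$ graphs. By Lemma 8, this is $g_n\exp(-O(\log^2n))$.

It remains to show that these graphs have distinct models. The model determines the skeleton, and hence the sets $P_v$. Let $u,v$ be adjacent nodes among the $n-k$, and take $a\in P_u\setminus P_v$. The nodes $a$ and $v$ have a separator, and every separator must block the route $a,u,v$.

Under AMP and MVR, all separators contain $u$ if $u\to v$, and none does otherwise. Under LWF, none contains $u$ if $v\to u$, and all do otherwise. Applying this to both $(u,v)$ and $(v,u)$ recovers the edge between them. □

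**Proof of Theorem 4.** Let $G$ satisfy Lemma 9 for all the losses, and for the function that equals $\mathrm{mis}(K)/L$ when $|K|\le L$ and $0$ otherwise. These functions are admissible. By (1) and (2), the node numbered $x$ has $x/2+O(\Delta)$ parents, and there are at most $nL$ lines. So $G$ has $n^2/4+O(n\Delta)$ edges.

*The quadratic entries.* Write $R_x=R_I(x,Z_J(x,\pi))$. Since $x\in R_x$,
$$F_{I,J}(C,\pi)=\sum_{x\in C}\big(\nu(\{x\})-\nu(R_x)\big).$$
By (2), therefore, $\min_\pi F_{I,J}(C,\pi)=t(C)\,\ell_{I,J}(C)+O(|C|\Delta)$.

The components with $t(C)<j$ form an initial segment of $j+O(L)$ nodes. Applying (3) to this segment and to the whole graph gives, for $\ell=\ell_{I,J}$,
$$\sum_Ct(C)\ell(C)=\sum_{j=1}^n\ \sum_{C:\,t(C)\ge j}\ell(C)=\sum_{j=1}^n\big(\mu(\ell)(n-j)+O(\Delta)\big)=\mu(\ell)\frac{n^2}2+O(n\Delta).$$
By Theorem 2 with $w=10L$,
$$d_J(M_I(G))\ge\mu(\ell_{I,J})\,n^2/2-O(n\Delta),$$
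with equality up to $O(n\Delta)$ when $J\in\{\mathrm{DAG},\mathrm{LWF}\}$. This gives the entries from AMP to DAG, from AMP to LWF, and from MVR to DAG.

Next, $R_{\mathrm{LWF}}(x,Z)=R_{\mathrm{MVR}}(x,K\setminus(Z\cup\{x\}))$. Reversing orderings thus shows that $\ell_{\mathrm{LWF},\mathrm{DAG}}=\ell_{\mathrm{MVR},\mathrm{DAG}}$, which gives the entry from LWF to DAG. Theorem 1 then gives both entries between LWF and MVR.

Finally, refining a chain to an ordering can only enlarge $Z_{\mathrm{AMP}}(x,\pi)$, and hence can only shrink the LWF reach. So $\ell_{\mathrm{LWF},\mathrm{AMP}}=\ell_{\mathrm{LWF},\mathrm{DAG}}$. This gives the lower bound from LWF to AMP, and the upper bound follows from $d_{\mathrm{AMP}}\le d_{\mathrm{DAG}}$.

*The linear entries.* We have $\lambda_k2^{\binom k2}=O(1/k!)$, so graphs with more than $L$ nodes contribute $o(1/n)$ to $\delta$. By (1) and (3),
$$\sum_C\mathrm{mis}(C)=\delta n+O(L\Delta).$$
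For distinct $x,y\in C$, (2) gives
$$|pa(x)\setminus pa(y)|=\nu(\{y\})-\nu(\{x,y\})=t(C)/4+O(\Delta).$$
Hence $\mathrm{priv}(C)\ge L^2\ge\mathrm{mis}(C)$ unless $t(C)=O(\Delta)$. The exceptional components have $O(\Delta)$ nodes in total, and so $O(L\Delta)$ non-adjacent pairs. Theorem 3 now gives the cost $\delta n+O(L\Delta)$ in both directions.

*From graphs to models.* Since $n\Delta=O(n^{3/2}\log^2n)$ and $L\Delta=O(n^{1/2}\log^5n)$, the theorem holds for all but $g_ne^{-\Omega(L)}$ graphs. The costs and the number of edges depend only on the model, so there are at most that many exceptional models. By Lemma 10, they form a fraction $\exp(-\Omega(L)+O(\log^2n))=e^{-\Omega(L)}$ of all models. □

**Proof of Theorem 5.** We first show that $\gamma<\beta$. Every ordering is a chain, so $\ell_{\mathrm{AMP},\mathrm{LWF}}\le\ell_{\mathrm{AMP},\mathrm{DAG}}$. Since all $\lambda_k$ are positive, it suffices to find one graph with strict inequality.

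Let $K$ be the prism formed by two cycles of length 100, with corresponding nodes joined. For the chain with a single block, every AMP reach has four nodes, so $\sum_x2^{-|R_x|}=12.5$.

If at most three nodes are deleted from $K$, then one of the two cycles loses at most one node and stays connected. All remaining nodes, with at most one exception, are on it or adjacent to it.

Now take any ordering. Let $T_x$ be the connected component of $x$ after its predecessors are deleted. Then $R_x$ consists of $x$ and the nodes outside $T_x$ that are adjacent to $T_x$. If $|R_x|\le4$, the previous paragraph leaves two possibilities.

- $|T_x|\ge196$. This holds for at most five nodes, namely among the first five in the ordering.
- $T_x=\{x\}$, in which case $|R_x|=4$. Such nodes are pairwise non-adjacent, so there are at most 100 of them.

Thus $\sum_x2^{-|R_x|}\le\frac{200}{32}+\frac{100}{32}+\frac52<12.5$, and $\gamma<\beta$.

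For the numerical bounds we evaluate the first terms of the series and bound the rest. Table 2 follows directly from Definition 3. A single node has loss zero.

Table 2: Losses of the connected graphs with two to four nodes.

| Graph | Labellings | $\ell_{\mathrm{MVR},\mathrm{DAG}}$ | $\ell_{\mathrm{AMP},\mathrm{DAG}}=\ell_{\mathrm{AMP},\mathrm{LWF}}$ |
|---|---|---|---|
| single line | 1 | 1/4 | 1/4 |
| path, 3 nodes | 3 | 3/8 | 1/2 |
| triangle | 1 | 5/8 | 5/8 |
| star, 4 nodes | 4 | 7/16 | 3/4 |
| path, 4 nodes | 12 | 11/16 | 3/4 |
| triangle with a pendant node | 12 | 11/16 | 7/8 |
| 4-cycle | 3 | 13/16 | 1 |
| 4-cycle with a chord | 6 | 13/16 | 1 |
| complete, 4 nodes | 1 | 17/16 | 17/16 |

Evaluating $\Phi$, whose terms are bounded by those of the exponential series, gives $\rho|\Phi'(\rho)|\approx1.1265$ and the values of $\lambda_k$ in Table 3.

Table 3: Weights and counts for connected graphs on $k$ labelled nodes.

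| $k$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\lambda_k$ | 0.15199 | 0.013877 | $4.3863\cdot10^{-4}$ | $5.360\cdot10^{-6}$ | $2.686\cdot10^{-8}$ |
| number of graphs | 1 | 4 | 38 | 728 | 26704 |
| $\sum_K\mathrm{mis}(K)$ | 0 | 3 | 84 | 3140 | 186360 |

The terms with $k\le4$ contribute $0.07396$ to $\alpha$, and $0.08177$ to each of $\beta$ and $\gamma$, to the precision shown. For larger $k$ we use three bounds.

- The $j$-th node of an ordering has an AMP or MVR reach of at most $j$ nodes. So the three losses are at most $k/2-1+2^{-k}$.
- The last node of an ordering has all of $K$ as its MVR reach. So $\ell_{\mathrm{MVR},\mathrm{DAG}}\ge1/2-2^{-k}$.
- An AMP reach is a single node only if $Z=\emptyset$, which holds for at most one node when $J=\mathrm{LWF}$. So $\ell_{\mathrm{AMP},\mathrm{LWF}}\ge(k-1)/4$.

We also have $\lambda_k2^{\binom k2}\le\rho^k/(1.126\,k!)$. Hence the terms with $k\ge5$ contribute less than $0.0080$ to each of $\alpha,\beta,\gamma$. They contribute more than $0.0021$ to $\alpha$ and more than $0.0047$ to $\gamma$.

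The terms with $k\le6$ contribute $0.1003$ to $\delta$. For larger $k$, summing over all graphs rather than the connected ones gives $\sum_K\mathrm{mis}(K)\le\frac12\binom k22^{\binom k2}$, so the remaining terms contribute less than $0.0016$. The stated intervals follow. □

### An Example Illustrating the Costs

Consider a component $a-b-c$ with $t$ nodes before it, each of which is a parent of $a$, $b$ and $c$ independently with probability $1/2$. We translate it into a DAG.

Under MVR, the best ordering is $a,c,b$, with reaches of sizes $1,1,3$. The node $b$ inherits the parents of both neighbours, so its parents grow from about $t/2$ to about $7t/8$. This adds about $3t/8$ edges.

Under LWF, the reverse ordering $b,c,a$ gives the sizes $3,1,1$ and the same cost.

Under AMP, only the first node can have a reach of size one. The ordering $a,b,c$ gives the sizes $1,2,2$ and adds about $t/2$ edges.

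To translate the same component between AMP and MVR, it suffices to add the line $a-c$, however large $t$ is.
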